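# The Critical Rate of Randomly Punctured Repeat Multiple Accumulate Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary repeat multiple accumulate code consists of a $q$-fold repetition code followed by $M$ interleaved accumulators. Kliewer, Zigangirov, Koller, and Costello asserted that these codes keep a linearly growing minimum distance when they are randomly punctured to any rate below one. For all fixed $q\ge2$ and $M\ge2$, it is shown that this fails above an explicit critical rate $R^*<1$, for every choice of interleavers made before the puncturing pattern is drawn. Unless $q=M=2$, the bound is sharp: uniform interleavers give linear distance growth at every rate in $[1/q,R^*)$. At rate $(1-\varepsilon)R^*$ their growth rate coefficient has order $\varepsilon/\ln(1/\varepsilon)$ as $\varepsilon\to0$, and no interleavers chosen in advance achieve a larger order. The gap $1-R^*$ is doubly exponentially small in $M$. The proofs determine the asymptotic rank of the punctured generator matrix and show that uniform interleavers maximize it.

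**Index Terms.** Repeat multiple accumulate codes, random puncturing, minimum distance, interleaver design, erasure threshold.

## I. Introduction

Repeat-accumulate codes [2] are among the simplest codes built from interleavers. One accumulator does not suffice for linear distance growth, but two do [4], [5]. With more accumulators, the distance of the resulting repeat multiple accumulate (RMA) codes approaches the Gilbert-Varshamov bound (GVB) [1], [3], [6]. Related encoders have recently been used to build codes with good duals [9] and quantum codes [10].

An RMA code has rate $1/q\le1/2$. To reach higher rates, Kliewer, Zigangirov, Koller, and Costello [1] punctured the output of the last accumulator at random. Their Theorem 4 asserts linear distance growth after puncturing, and their introduction states this for every rate below one. They also observed that the computed growth rate coefficients approach the GVB as the rate increases, and conjectured that the added randomness is the cause. Further high-rate values were tabulated in [7], and stopping sets of RMA codes were studied in [8].

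Here we determine how far random puncturing can raise the rate, even if the interleavers are designed for this purpose. For fixed $q\ge2$ and $M\ge2$ we define a rate $R^*=R^*(q,M)<1$ by a scalar equation and prove the following.

1. Above $R^*$, for every choice of interleavers made in advance, the punctured encoder is with high probability not injective, and its image contains a word of weight one.
2. Below $R^*$, uniform interleavers give linear distance growth, provided that $(q,M)\ne(2,2)$.
3. At rate $(1-\varepsilon)R^*$, the coefficient obtained in 2) has order $\varepsilon/\ln(1/\varepsilon)$ as $\varepsilon\to0$. No interleavers chosen in advance achieve a larger order.

Thus Theorem 4 of [1] is false for rates near one, and $R^*$ is the exact limit of what can replace it. For $q=3$ and $M=2$ we find $R^*\approx0.99951$, so the values tabulated in [1], which stop at rate $0.9$, are not contradicted. The case $q=M=2$ is excluded from 2) because already the unpunctured ensemble has no positive coefficient that holds with probability tending to one [1].

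The existence of some barrier below rate one follows from the parity-check density arguments of [11], [12], although we have not seen this noted for the claim in [1]. Indeed, each repeated bit is a sum of at most $2^M$ code bits. The code therefore has parity checks of weight at most $2^{M+1}$, and a constant fraction of them survive puncturing. Counting the surviving rows of a parity-check matrix gives a gap of about $(q-1)q^{-2^{M+1}}$, which is smaller than the true gap by a factor of about $q/2$. Our contribution is the exact value, with matching bounds on both sides.

The question is closely tied to maximum-likelihood decoding on the erasure channel. There, the area theorem bounds the threshold of locally tree-like ensembles [13], including turbo-like ones [14], and the matching rank formula is known for sparse random matrices with prescribed degrees [15]. These results do not apply to arbitrary interleavers, which may create many short cycles, and they do not prove tightness for RMA codes.

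Our converse shows that the density evolution bound holds for every graph. It is in the spirit of the Bethe lower bounds for partition functions in [16], [17], and it combines the Harris inequality [18] with a concavity theorem of Dughmi, Roughgarden, and Yan [19]. The direct part uses the pinning idea of [20], [15] and the Hamilton-Jacobi viewpoint of [21].

Section II defines the critical rate. Section III proves a rank bound for arbitrary interleavers, and Section IV shows that uniform interleavers attain it. Section V turns these results into statements on minimum distance, and Section VI concludes.

## II. Nullity and critical rate for repeat multiple accumulate codes

Fix $q\ge2$ and $M\ge2$, and put $m=2^M$. A message of length $K$ is repeated $q$ times, giving a code $C_0$ of length $N=qK$. For $1\le\ell\le M$, the code $C_\ell$ is obtained from $C_{\ell-1}$ by applying an interleaver $\pi_\ell$ and then the accumulator
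$$s_i=s_{i-1}+a_i,\qquad 1\le i\le N,\qquad s_0=0,$$
with inputs $a_i$ and outputs $s_i$ in $\mathbb F_2$. *Uniform interleavers* are independent uniformly random permutations.

For a subspace $U\subseteq\mathbb F_2^N$ and a set $S$ of positions, let $U[S]$ be the subspace of words of $U$ that vanish on $S$. If $S$ is the set of positions retained by puncturing, we write
$$Z(S)=\dim C_M[S],\qquad d(S)=\min_{0\ne c\in C_M}\operatorname{wt}(c|_S).$$
We call $Z(S)$ the *nullity*. The punctured encoder is injective exactly when $Z(S)=0$, and then $d(S)$ is the minimum distance of the punctured code. Otherwise $d(S)=0$.

*Random puncturing to rate* $R'\in[1/q,1)$ retains a uniformly random set of $N'=\lfloor K/R'\rfloor$ positions, independent of the interleavers. We also use the set $S_\eta$ that contains each position independently with probability $\eta$. The binary entropy function in nats is $H$, and $H^{-1}$ takes values in $[0,1/2]$.

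The limiting nullity will be expressed through the function
$$\Psi(y_0,\dots,y_M)=\frac{(1-y_0)^q}{q}-\sum_{\ell=1}^M\tau_\ell,\qquad \tau_\ell=\frac{y_\ell\,(1-\sqrt{y_{\ell-1}})^2}{1-y_\ell}.\tag{1}$$
For $0<\eta<1$, define
$$\nu(\eta)=\max\Big\{0,\ \sup_{y_0,\dots,y_{M-1}\in[0,1)}\Psi(y_0,\dots,y_{M-1},\eta)\Big\}.\tag{2}$$

The maximization reduces to a recursion with one free parameter $x\in(0,1)$. Set $y_0=x^m$ and $z_0=1-(1-y_0)^{q-1}$, and for $1\le\ell\le M$ let
$$f_\ell=\sqrt{y_{\ell-1}},\qquad y_\ell=\frac{f_\ell(1-z_{\ell-1})}{1-z_{\ell-1}f_\ell},\qquad z_\ell=1-(1-z_{\ell-1}f_\ell)^2.\tag{3}$$
All these numbers lie in $(0,1)$, and they satisfy
$$1-f_\ell=(1-y_\ell)(1-z_{\ell-1}f_\ell),\qquad \tau_\ell=(1-z_{\ell-1})f_\ell(1-f_\ell).\tag{4}$$
Let $\Phi(x)$ be the value of $\Psi$ at the point generated by (3).

**Lemma 1.** *A point of $(0,1)^{M+1}$ is stationary for $\Psi$ in the variables $y_0,\dots,y_{M-1}$ if and only if it is generated by (3). If $\nu(\eta)>0$, then $\nu(\eta)=\Phi(x)$ for some $x$ with $y_M(x)=\eta$.*

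*Proof.* With $f_\ell=\sqrt{y_{\ell-1}}$,
$$\frac{\partial\tau_\ell}{\partial y_{\ell-1}}=-\frac{y_\ell(1-f_\ell)}{f_\ell(1-y_\ell)},\qquad \frac{\partial\tau_\ell}{\partial y_\ell}=\Big(\frac{1-f_\ell}{1-y_\ell}\Big)^2.$$
Define $z_{\ell-1}$ by setting the first derivative equal to $-(1-z_{\ell-1})$. This is equivalent to the first identity in (4), and hence to the formula for $y_\ell$ in (3). Then
$$\frac{\partial\Psi}{\partial y_0}=(1-z_0)-(1-y_0)^{q-1},\qquad \frac{\partial\Psi}{\partial y_\ell}=(1-z_\ell)-(1-z_{\ell-1}f_\ell)^2\quad(0<\ell<M),$$
which proves the first claim.

Suppose that $\Psi\ge\xi>0$. Then $(1-y_0)^q\ge q\xi$ and every $\tau_\ell\le1$, so $y_0,y_1,\dots,y_{M-1}$ are in turn bounded away from one. A positive supremum in (2) is therefore attained. If a maximizer had $y_\ell>0$ and $y_{\ell-1}=0$, raising $y_{\ell-1}$ to a small value $v$ would gain a term of order $\sqrt v$ and lose only $O(v)$. Since $y_M=\eta>0$, every maximizer is interior and thus stationary. ∎

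**Lemma 2.** *The function $\Phi$ has exactly one zero $x^*$ in $(0,1)$. The number $\eta^*=y_M(x^*)$ satisfies $1/q<\eta^*<1$, and the following hold.*

1. *The map $x\mapsto y_M(x)$ is an increasing bijection from $(0,x^*]$ onto $(0,\eta^*]$, and on this interval $\nu(y_M(x))=\Phi(x)$.*
2. *We have $\nu(\eta)\ge0.9(\eta^*-\eta)$ for $\eta<\eta^*$, and $\nu(\eta)=0$ for $\eta\ge\eta^*$.*
3. *The critical rate*
$$R^*=\frac1{q\eta^*}\tag{5}$$
*satisfies, with an absolute implied constant,*
$$1-R^*=\frac{q-1}{2}\,q^{1-2m}\big(1+O(mq^{1-m})\big).\tag{6}$$

Appendix A contains the proof. Table I lists some rounded values, which are not used in any proof.

**Table I.** The gap $1-R^*$.

| $q$ | $M=2$ | $M=3$ |
|---|---|---|
| 2 | $4.9\cdot10^{-3}$ | $1.5\cdot10^{-5}$ |
| 3 | $4.9\cdot10^{-4}$ | $7.0\cdot10^{-8}$ |
| 4 | $9.4\cdot10^{-5}$ | $1.4\cdot10^{-9}$ |
| 5 | $2.6\cdot10^{-5}$ | $6.6\cdot10^{-11}$ |

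## III. A lower bound on the nullity for arbitrary interleavers

We bound the nullity by cutting the interleaver connections one at a time. To *pin* a linear functional is to impose the constraint that it equal zero.

Consider a finite-dimensional space over $\mathbb F_2$ and a finite family of functionals, each pinned independently with its own probability. Let $W$ be the resulting random subspace. The first lemma replaces an equality constraint by two further random pins.

**Lemma 3.** *Let $\varphi,\psi$ be functionals, and let $D_=$ be the expected dimension of $W\cap\{\varphi=\psi\}$. Let $D(y,z)$ be the expected dimension when, instead, $\varphi$ and $\psi$ are pinned independently with probabilities $y$ and $z$. For every $p\in(0,1]$ there are $y,z\in[0,1)$ such that*
$$(1-y)(1-z)=p\qquad\text{and}\qquad D_=\ge D(y,z)-p.$$

*Proof.* Let $k$ and $k'$ be the probabilities that $\varphi$ and $\psi$, respectively, vanish on $W$. Let $\theta$ be the probability that their restrictions to $W$ are equal and nonzero.

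The Harris inequality [18] states that increasing events of independent binary variables are nonnegatively correlated. Both vanishing events are increasing in the set of pins, so they occur together with probability at least $kk'$. Hence
$$D_=\ge E\dim W-1+kk'+\theta,$$
$$D(y,z)=E\dim W-y(1-k)-z(1-k')+yz\theta.$$
Subtracting and dropping the term $(1-yz)\theta\ge0$ gives
$$D_=-D(y,z)\ge-(1-y)(1-z)+(k-z)(k'-y).$$

It remains to choose a point on the curve $(1-y)(1-z)=p$ at which the last product is nonnegative. If $k\le1-p$, take $z=k$. Otherwise, if $k'\le1-p$, take $y=k'$. In the remaining case take $y=0$ and $z=1-p$. ∎

The probabilities supplied by Lemma 3 depend on the graph in a way that we do not control. The next lemma makes this harmless. It is the binary linear case of the concavity of matroid rank under Poisson rounding [19], and we include the short proof.

**Lemma 4.** *Suppose that the functionals $\varphi_1,\dots,\varphi_n$ of the family are pinned with probabilities $1-e^{-\lambda_i}$, with any other pinning probabilities held fixed. Then $D=E\dim W$ is convex in $\lambda\in[0,\infty)^n$, and*
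$$\frac{\partial D}{\partial\lambda_i}=-\Pr(\varphi_i|_W\ne0).$$

*Proof.* The first derivative equals $-e^{-\lambda_i}$ times the probability that the other pins do not force $\varphi_i$ to vanish. This is the stated formula. Differentiating again gives, both for $i\ne j$ and for $i=j$,
$$\frac{\partial^2D}{\partial\lambda_i\partial\lambda_j}=\Pr(\varphi_i|_W=\varphi_j|_W\ne0).$$
For each $W$, the matrix of indicators of these events is, after reordering, block diagonal with all-one blocks and a zero block. It is positive semidefinite, and so is its expectation. ∎

Now consider any normal realization [22], that is, a finite collection of local binary linear codes in which some coordinates are joined in disjoint pairs, called *links*. The other coordinates are *terminals*. Terminal $i$ is pinned independently with probability $\omega_i$. Let $\mathcal Z$ be the dimension of the space of local codeword assignments that agree along all links and vanish at the pinned terminals.

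For comparison, remove all links and pin each formerly linked coordinate $i$ independently with a probability $\omega_i<1$. Let $D(\omega)$ be the expected dimension of this decoupled system. Call $\omega$ *consistent* if, whenever $i$ is linked to $j$, the pins other than that of $i$ force coordinate $i$ to vanish with probability $\omega_j$. These are the fixed point equations of erasure density evolution.

**Theorem 1.** *For every normal realization and every consistent $\omega$,*
$$E\mathcal Z\ge D(\omega)-\sum_{\text{links }\{i,j\}}(1-\omega_i)(1-\omega_j).$$

*Proof.* Put $p_{ij}=(1-\omega_i)(1-\omega_j)$. Apply Lemma 3 to the links in turn, with $p=p_{ij}$. At each step the other uncut links define the ambient space, and the terminal pins and previously introduced pins define $W$. This yields probabilities $\tilde\omega$, unchanged at the terminals, such that
$$E\mathcal Z\ge D(\tilde\omega)-\sum p_{ij},\qquad (1-\tilde\omega_i)(1-\tilde\omega_j)=p_{ij}.$$

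In the variables of Lemma 4, the second relation reads $\tilde\lambda_i+\tilde\lambda_j=\lambda_i+\lambda_j$. By consistency, the partial derivatives of $D$ at $\lambda$ with respect to $\lambda_i$ and $\lambda_j$ both equal $-p_{ij}$. Thus $\tilde\lambda-\lambda$ is orthogonal to the gradient, and convexity gives $D(\tilde\omega)\ge D(\omega)$. ∎

For RMA codes, the recursion (3) provides consistent probabilities.

**Theorem 2.** *For every $N$, every choice of interleavers, and every $\eta\in(0,1)$,*
$$EZ(S_\eta)\ge N\nu(\eta)-M.$$

*Proof.* By Lemma 1 we may assume that $\nu(\eta)=\Phi(x)$ with $y_M(x)=\eta$. The local codes are the $K$ repetition codes and the $M$ accumulators, and the links are given by the interleavers. Pin the coordinates of the repetition codes with probability $y_0$. In accumulator $\ell$, pin the inputs with probability $z=z_{\ell-1}$ and the outputs with probability $y=y_\ell$. The outputs of the last accumulator are terminals, and their pinned set is $S_\eta$.

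To remove boundary effects, we modify each accumulator slightly. With $f=f_\ell$, make $s_0$ a terminal that is pinned with probability $f$, and add a terminal copy of $s_N$ that is pinned with probability $zf$. An assignment counted by $\mathcal Z$ in which all $M$ initial states vanish is a run of the true encoder with zero output on $S_\eta$. Hence $Z(S_\eta)\ge\mathcal Z-M$.

In a decoupled accumulator, the unpinned inputs split $s_0,\dots,s_N$ into segments of equal states. By (4), $f=y+(1-y)zf$. Induction from either end therefore shows that $s_i$ is forced to vanish with probability $f$ by its own pin and those to its left, and for $i\ge1$ likewise by its own pin and those to its right. It follows that:

- An input $a_i=s_{i-1}+s_i$ is forced to vanish by the other pins with probability $f^2=y_{\ell-1}$.
- An output is forced to vanish by the other pins with probability $1-(1-zf)^2=z_\ell$.

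For a coordinate of a repetition code, the corresponding probability is $1-(1-y_0)^{q-1}=z_0$. The probabilities are therefore consistent, whatever the interleavers are.

The dimension of a decoupled accumulator is the number of segments without a pinned state. Such a segment ends at a given $i\in\{0,\dots,N-1\}$ with probability $(1-z)(1-f)$. Theorem 1 and (4) now give
$$\frac{E\mathcal Z}{N}\ge\frac{(1-y_0)^q}{q}+\sum_{\ell=1}^M(1-z_{\ell-1})\big[(1-f_\ell)-(1-f_\ell^2)\big]=\Phi(x).\qquad∎$$

## IV. Ensemble average nullity for uniform interleavers

We next show that uniform interleavers attain Theorem 2. Averaging over both the interleavers and the retained set, put
$$\bar\nu_\ell(y)=\limsup_{N\to\infty}\frac1N E\dim C_\ell[S_y].$$
These functions are $1$-Lipschitz and vanish at $y=1$, and $\bar\nu_0(y)=(1-y)^q/q$. We bound $\bar\nu_\ell$ in terms of $\bar\nu_{\ell-1}$ by imposing the output constraints from left to right.

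Fix $\ell\ge1$ and $\eta\in(0,1)$. The law of the input code $U=\pi_\ell(C_{\ell-1})$ is invariant under coordinate permutations. For $t,\alpha\ge0$ with $t+\alpha\le1$, let $W(t,\alpha)$ consist of the words $a\in U$ such that

- $a_1+\dots+a_i=0$ for every $i\in S_\eta$ with $i\le tN$, and
- the last $\alpha N$ coordinates of $a$ vanish.

Rounding changes dimensions by $O(1)$ and is suppressed.

Up to rounding, $E\dim W(t,\alpha)/N$ is nonincreasing and $1$-Lipschitz in each variable. Pass to a subsequence of block lengths that realizes $\bar\nu_\ell(\eta)$ and along which this function converges uniformly to a limit $\Lambda(t,\alpha)$. Then
$$\Lambda(1,0)=\bar\nu_\ell(\eta),\qquad \Lambda(0,\alpha)\le\bar\nu_{\ell-1}(\alpha).\tag{7}$$

We need two further properties. First, $\Lambda(t,\cdot)$ is convex. Indeed, the coordinates after $tN$ are exchangeable, so the probability that one more pin lowers the dimension can only decrease as pins are added.

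Second, $\dim W(t,\alpha)/N$ converges to $\Lambda(t,\alpha)$ in probability. Changing the membership of one position in $S_\eta$ changes the dimension by at most one. So does composing an interleaver with a transposition, since this changes the encoder by a matrix of rank at most one. Azuma's inequality then gives concentration.

Define
$$h(z)=\sum_{L\ge1}\eta^2(1-\eta)^{L-1}(1-z^L)=\frac{\eta(1-z)}{1-(1-\eta)z}.\tag{8}$$
On $[0,1]$ this function is decreasing and strictly concave, $h(1)=0$, and $-h'$ increases from $\eta^2$ to $1$.

**Lemma 5.** *If $\Delta>0$ and $t+\alpha+3\Delta\le1$, then*
$$\Lambda(t+\Delta,\alpha)\le\Lambda(t,\alpha)-\Delta h(\kappa),\qquad \kappa=1+\frac{\Lambda(t,\alpha+3\Delta)-\Lambda(t,\alpha+2\Delta)}{\Delta}.$$

The proof is in Appendix B. The idea is that two consecutive retained outputs at distance $L$ impose a parity check on $L$ fresh inputs, and that this check is redundant with probability at most $\kappa^L+o(1)$. Integrating the inequality gives a recursion.

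**Lemma 6.** *For $0<\eta<1$,*
$$\bar\nu_\ell(\eta)\le\max_{\eta^2\le v\le1}\Big[\bar\nu_{\ell-1}(v)-\frac{\eta(1-\sqrt v)^2}{1-\eta}\Big].$$

*Proof.* Put
$$\Gamma(t,\alpha)=\min_{0\le z\le1}\big[\alpha(1-z)-(1-t)h(z)\big],\qquad Q(t)=\max_{0\le\alpha\le1-t}\big[\Lambda(t,\alpha)+\Gamma(t,\alpha)\big].$$
The function $Q$ is continuous, and $Q(1)=\Lambda(1,0)$. For $t<1$ the minimizer $\zeta(t,\alpha)$ in $\Gamma$ is unique and continuous, with $\zeta(t,1-t)=1$ and $\partial\Gamma/\partial\alpha=1-\zeta$.

We claim that the upper right Dini derivative of $Q$ is nonpositive at every $t<1$. Take $\Delta_k\downarrow0$ realizing this derivative, and let $\alpha_k$ be a maximizer for $Q(t+\Delta_k)$. We may assume that $\alpha_k\to\alpha$, and then $\alpha$ is a maximizer for $Q(t)$. Write $\zeta_k=\zeta(t,\alpha_k)$ and $\zeta=\zeta(t,\alpha)$, so that $\zeta_k\to\zeta$. Using $\zeta_k$ as a trial value in $\Gamma(t+\Delta_k,\alpha_k)$, we get
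$$Q(t+\Delta_k)-Q(t)\le\Lambda(t+\Delta_k,\alpha_k)-\Lambda(t,\alpha_k)+\Delta_kh(\zeta_k).\tag{9}$$

If $\alpha=1-t$, then $h(\zeta_k)\to0$. Since $\Lambda$ is nonincreasing in $t$, the right side of (9) is at most $o(\Delta_k)$.

If $\alpha<1-t$, maximality gives $1+\partial_\alpha^+\Lambda(t,\alpha)\le\zeta$. For large $k$, Lemma 5 applies at $(t,\alpha_k)$ with step $\Delta_k$ and some value $\kappa_k$. The right derivative of a convex function is upper semicontinuous, so $\limsup\kappa_k\le\zeta$. The right side of (9) is at most $\Delta_k(h(\zeta_k)-h(\kappa_k))$, which is again at most $o(\Delta_k)$.

This proves the claim, so $Q$ is nonincreasing and $\Lambda(1,0)\le Q(0)$. For $v\ge\eta^2$, the minimizer in $\Gamma(0,v)$ satisfies $1-(1-\eta)z=\eta/\sqrt v$, which gives
$$\Gamma(0,v)=-\frac{\eta(1-\sqrt v)^2}{1-\eta}.$$
For $v\le\eta^2$ we have $\Gamma(0,v)=v-\eta$. As $\Lambda(0,v)+v$ is nondecreasing, the maximum defining $Q(0)$ may be restricted to $v\ge\eta^2$. Now use (7). ∎

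**Theorem 3.** *For uniform interleavers and every $\eta\in(0,1)$,*
$$\lim_{N\to\infty}\frac1N EZ(S_\eta)=\nu(\eta).$$

*Proof.* Start from $y_M=\eta$ and apply Lemma 6 for $\ell=M,M-1,\dots,1$, each time calling the maximizer $y_{\ell-1}$. If some maximizer equals one, we stop and obtain $\bar\nu_M(\eta)\le0$. Otherwise $\bar\nu_M(\eta)\le\Psi(y_0,\dots,y_M)$. In both cases $\bar\nu_M(\eta)\le\nu(\eta)$. Theorem 2 gives the matching lower bound. ∎

## V. Minimum distance of randomly punctured codes

Give the positions independent uniform labels in $[0,1]$. Let $S^{(n)}$ contain the $n$ positions with the smallest labels, and realize $S_\eta$ as the set of positions with label at most $\eta$. Each position changes the nullity by at most one. By the bounded differences inequality, if $n/N\to\eta$, then for every fixed $\xi>0$ and uniformly over fixed interleavers,
$$\Pr\big(|Z(S^{(n)})-EZ(S_\eta)|>\xi N\big)\le e^{-\Omega(N)}.\tag{10}$$

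Call $i\in S$ *free in* $S$ if some codeword restricts on $S$ to the unit vector at $i$. Deleting $i$ raises $Z(S)$ by one if $i$ is free, and leaves it unchanged otherwise. A free position stays free in every subset that contains it.

**Lemma 7.** *Let $n_1<n_2\le N$ and $\beta,\xi>0$. The probability that*
$$Z(S^{(n_1)})-Z(S^{(n_2)})\ge(\beta+\xi)(n_2-n_1),$$
*while every $S^{(j)}$ with $n_1<j\le n_2$ has fewer than $\beta j$ free positions, is at most $e^{-2\xi^2(n_2-n_1)}$.*

*Proof.* Generate the sets by deleting uniformly random positions one at a time. Count the steps at which the current set has a fraction less than $\beta$ of free positions and a free position is deleted. Each step is counted with conditional probability at most $\beta$. On the event in question, the count equals the increase in nullity. The Azuma-Hoeffding inequality gives the bound. ∎

In the other direction, a small nullity can be converted into linear distance by retaining some additional positions.

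**Lemma 8.** *Fix $\rho,\varepsilon\in(0,1)$. Suppose that $C_M$ has minimum distance at least $\rho N$ and that $Z(T)=o(N)$. Form a set $S$ of size $N'=\Theta(N)$ by adding $(\varepsilon+o(1))N'$ uniformly random positions to $T$. Then, with probability tending to one,*
$$d(S)\ge H^{-1}(\rho\varepsilon/20)\,N'.$$

*Proof.* Put $\delta=H^{-1}(\rho\varepsilon/20)$, so that $\delta\le\rho\varepsilon/20$. At most $2^{Z(T)}e^{N'H(\delta)}$ codewords have weight at most $\delta N'$ on $T$. Each nonzero one among them has at least $\rho N/2$ ones outside $T$. Its weight on $S\setminus T$ is therefore hypergeometric with mean $\mu\ge(\rho\varepsilon/2-o(1))N'$, and $\mu\ge2\delta N'$ for large $N$.

By the Chernoff bound, this weight is at most $\delta N'$ with probability at most $e^{-\mu/8}$. A union bound leaves a failure probability of at most
$$\exp\big(N'(\rho\varepsilon/20-\rho\varepsilon/16+o(1))\big)\to0.\qquad∎$$

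We use one known fact about unpunctured codes [1, Theorems 2 and 3], [6]. If $(q,M)\ne(2,2)$, there is a constant $\rho=\rho(q,M)>0$ such that, with uniform interleavers, $C_M$ has minimum distance at least $\rho N$ with probability tending to one. We can now state the main result.

**Theorem 4.** *Fix $q\ge2$, $M\ge2$, and $R'\in[1/q,1)$. Let $S$ be the set retained by random puncturing to rate $R'$, and let $N\to\infty$.*

*(a) Suppose that $R'>R^*$. For every choice of interleavers, with probability $1-e^{-\Omega(N)}$, we have $Z(S)=\Omega(N)$, so that $d(S)=0$, and the punctured code also contains a word of weight one.*

*(b) Suppose that $R'=(1-\varepsilon)R^*$ with $0<\varepsilon\le1/10$. For every choice of interleavers, with probability $1-e^{-\Omega(N)}$,*
$$d(S)\le H^{-1}(5\varepsilon)\,N'.$$

*(c) Suppose that $R'=(1-\varepsilon)R^*$ with $\varepsilon>0$, and that $(q,M)\ne(2,2)$. For uniform interleavers, with probability tending to one,*
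$$d(S)\ge H^{-1}(\rho\varepsilon/20)\,N'.$$

*The implied constants do not depend on the interleavers.*

*Proof.* Write $S=S^{(N')}$ and $\eta=1/(qR')=\lim N'/N$. In (a) and (b), every assertion holds outside an event of probability $e^{-\Omega(N)}$.

(a) Here $\eta<\eta^*$, so $\beta=\nu(\eta)/3$ is positive. Theorem 2 and (10) give $Z(S)\ge2\beta N$. Since $Z(S^{(N)})=0$, Lemma 7 with $\xi=\beta$ shows that some $S^{(j)}$ with $j>N'$ has at least $\beta j$ free positions.

Take the largest such $j$. Given the deletions up to that point, $S$ is a uniformly random $N'$-subset of $S^{(j)}$. It misses all the free positions with probability at most $(1-\beta)^{N'}$. A surviving free position gives a word of weight one.

(b) Here $\eta^*=(1-\varepsilon)\eta$. Put $n_1=\lfloor(1-2\varepsilon)N'\rfloor$, so that $n_1/N\to\eta^*-\varepsilon\eta$. By Lemma 2, Theorem 2, and (10), for large $N$,
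$$Z(S^{(n_1)})\ge0.89\,\varepsilon N'\ge0.44\,(N'-n_1).$$
If $Z(S)>0$, then $d(S)=0$ and there is nothing to prove. Otherwise Lemma 7, with $\beta=0.43$ and $\xi=0.01$, gives an index $j\in(n_1,N']$ such that the set $F$ of free positions of $S^{(j)}$ has size at least $0.43j\ge N'/3$.

Let $\delta=H^{-1}(5\varepsilon)$ and $w=\lfloor\delta N'/3\rfloor$. For each $w$-subset of $F$, choose a codeword whose restriction to $S^{(j)}$ is the indicator of that subset. The number of these codewords is
$$\binom{|F|}{w}\ge e^{5\varepsilon N'/3-o(N)}>2^{2\varepsilon N'}\ge2^{N'-j}.$$
Two of them agree on $S\setminus S^{(j)}$. Their sum is nonzero and has weight at most $2w\le\delta N'$ on $S$.

(c) Let $T=S^{(\lfloor\eta^*N\rfloor)}$. Since $\nu(\eta^*)=0$, Theorem 3, Markov's inequality, and (10) show that $Z(T)=o(N)$ with probability tending to one. The set $S$ is obtained from $T$ by adding $(\varepsilon+o(1))N'$ random positions, so Lemma 8 applies. ∎

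Since $H^{-1}(t)\sim t/\ln(1/t)$ as $t\to0$, the bounds in (b) and (c) both have order $\varepsilon/\ln(1/\varepsilon)$. The GVB has relative distance $H^{-1}((1-R')\ln2)$. Near the critical rate, the true behavior has the same form up to a constant factor, with $1-R'$ replaced by $1-R'/R^*$. In particular, the ratio of the best possible coefficient to the GVB tends to zero as $R'\uparrow R^*$.

The barrier is caused by the random choice of the pattern. If $T$ is an information set, Lemma 8 with $\varepsilon=1-R'$ shows that a mother code with linear distance can be punctured to any fixed rate below one while keeping linear distance. At the highest rates, fully random puncturing therefore has the opposite effect to the one conjectured in [1].

## VI. Concluding remarks

Random puncturing cannot preserve linear distance above the rate $R^*$ in (5), for any interleavers fixed in advance. Except for $q=M=2$, uniform interleavers preserve it at every lower rate. By (6), for fixed $q$, the number of accumulators needed to reach rate $1-\gamma$ in this way is $\log_2\log_q(1/\gamma)+O(1)$ as $\gamma\to0$.

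In channel coding terms, for $(q,M)\ne(2,2)$ the maximum-likelihood block erasure threshold of the unpunctured ensemble is exactly $1-\eta^*$, and no sequence of interleavers has a larger threshold. Theorem 1 does not depend on accumulators, so it can also be applied to the other constituent encoders suggested in [1]. We have determined the growth rate coefficient near $R^*$ only up to a constant factor, and its exact value remains open.

## Appendix

### A. Proof of Lemma 2

*A bound on $x$.* Put $g_\ell=x^{2^{M-\ell}}$, so that $g_0=y_0$, $g_{\ell-1}=g_\ell^2$, and $g_M=x$. Since $y_\ell\le f_\ell$, induction gives $f_\ell\le g_\ell$.

Define $\tau_0=(1-z_0)y_0(1-y_0)$. From (3) and (4), $\tau_\ell=(1-z_\ell)y_\ell(1-y_\ell)$ for all $\ell\ge0$, and hence
$$\tau_\ell=\frac{\tau_{\ell-1}}{f_\ell(1+f_\ell)}\qquad(\ell\ge1).$$
A second induction gives $\tau_\ell\ge(1-z_0)g_\ell(1-g_\ell)=(1-z_0)(g_\ell-g_{\ell-1})$. Summing over $\ell$,
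$$\Phi(x)\le(1-z_0)\Big[\frac{1-x^m}{q}-(x-x^m)\Big].\tag{11}$$

Suppose that $\Phi(x)\ge0$. Then (11) implies $(q-1)(x+x^2+\dots+x^{m-1})\le1$. As $m\ge4$, we get $x<0.55$ and
$$z_0\le(q-1)x^m\le\frac{x^3}{1+x+x^2}<0.1.$$
Moreover $f_M<0.55$, $f_{M-1}<0.31$, and $f_\ell<0.1$ for $\ell\le M-2$. The inequality $z_\ell\le2f_\ell z_{\ell-1}$ then gives $z_\ell<0.1$ for all $\ell\le M$, where the last two steps use $0.62\cdot1.1<1$.

*Monotonicity.* Still assuming $\Phi(x)\ge0$, we show that $y_M'(x)>0$. Put $e_\ell=y_\ell'/y_\ell$ and $r_\ell=z_\ell'/e_\ell$. Then $e_0>0$ and $0\le r_0\le(q-1)x^m<0.1$. Writing $z=z_{\ell-1}$, $f=f_\ell$, and $r=r_{\ell-1}$, differentiation of (3) yields
$$e_\ell=\frac{e_{\ell-1}\,b}{2(1-zf)},\qquad r_\ell=\frac{2(1-zf)^2f(2r+z)}{b},\qquad b=1-\frac{2r(1-f)}{1-z}.$$
If $0\le r\le0.1$, then $b\ge7/9$ and $0\le r_\ell\le f_\ell$. By induction, $e_\ell>0$ for $\ell\le M-1$, and $r_{M-1}<0.31$. At the last step $b\ge1-0.62/0.9>0$, so $e_M>0$.

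By Lemma 1, the partial derivatives of $\Psi$ in $y_0,\dots,y_{M-1}$ vanish along the recursion. Therefore
$$\Phi'(x)=-(1-z_M)\,y_M'(x),\tag{12}$$
which is negative wherever $\Phi\ge0$. Also $\Phi(0+)=1/q$, $y_M(0+)=0$, and $\Phi<0$ on $[0.55,1)$. Hence $\Phi$ has a unique zero $x^*$, it is positive exactly on $(0,x^*)$, and $y_M$ is increasing there.

Together with Lemma 1, this proves part 1) and shows that $\nu(\eta)=0$ for $\eta\ge\eta^*$. Integrating (12) with $z_M<0.1$ gives the rest of part 2). It also gives
$$\eta^*-\frac1q=\int_0^{x^*}z_M\,y_M'\,dx>0,$$
while $\eta^*\le f_M\le x^*<1$.

*Asymptotics.* Evaluate all quantities at $x=x^*$, and put $w_\ell=z_{\ell-1}f_\ell$. From (4),
$$y_\ell-y_{\ell-1}-\tau_\ell=-w_\ell^2(1-y_\ell).$$
Summing and using $\Phi(x^*)=0$, we obtain
$$\eta^*-\frac1q=\frac{(1-y_0)^q-1+qy_0}{q}-\sum_{\ell=1}^Mw_\ell^2(1-y_\ell).$$
Since $w_{\ell+1}\le2f_{\ell+1}w_\ell$, the sum is $O(w_1^2)=O(q^2y_0^3)$. Taylor's theorem now gives
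$$\eta^*-\frac1q=\frac{q-1}{2}\,y_0^2\,\big(1+O(qy_0)\big).$$

By (11) and $x\ge\eta^*>1/q$, we have $1\le qx\le(1-x^{m-1})^{-1}$. As $x<0.55$, the quantity $mx^{m-1}$ is bounded, so $(qx)^m=O(1)$ and $x^{m-1}=O(q^{1-m})$. Substituting this back gives $y_0=q^{-m}(1+O(mq^{1-m}))$. Equation (6) follows from $1-R^*=(\eta^*-1/q)/\eta^*$. ∎

### B. Proof of Lemma 5

Let $B$, $P$, and $J$ be the three consecutive blocks of $\Delta N$ positions that follow position $tN$. They are disjoint from the last $\alpha N$ positions. Put
$$V=W(t+\Delta,\alpha)[B\cup P].$$
When the inputs in $B$ vanish, all accumulator outputs in $B$ are equal, so the retained positions in $B$ impose at most one further condition. By exchangeability and concentration, in probability,
$$\frac{\dim V}{N}\to\Lambda(t,\alpha+2\Delta),\qquad \frac{\dim V[J]}{N}\to\Lambda(t,\alpha+3\Delta).$$
At least $\dim V-\dim V[J]$ coordinates in $J$ do not vanish identically on $V$. Thus the fraction $X$ of coordinates in $J$ that do vanish on $V$ satisfies $X\le\kappa+o(1)$ with probability tending to one.

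For $i\in B$, let $W_i=W(i/N,\alpha)$ and condition on $i\in S_\eta$. This event has probability $\eta$, so the bound on $X$ persists, uniformly in $i$. The conditional law of $W_i$ is invariant under permutations of the positions from $i+1$ to $(1-\alpha)N$.

Fix $L\ge1$, and let $\sigma_{i,L}$ be the conditional probability that $a_{i+1}+\dots+a_{i+L}$ vanishes on $W_i$. By invariance, we may replace these $L$ positions by distinct uniformly random positions $j_1,\dots,j_L\in J$.

Let $P_r$ consist of the first $r$ positions of $P$, and let $k_r$ be the conditional probability that a given coordinate in $J$ vanishes on $W_i[P_r]$. The sequence $k_r$ is nondecreasing and lies in $[0,1]$. Hence there is an $r\le|P|-L$ with
$$k_{r+L}-k_r\le1/\lfloor|P|/L\rfloor=O(1/N).$$

If $a_{j_1}+\dots+a_{j_L}$ vanishes on $W_i$, then each summand vanishes once $P_r$ and the other $L-1$ summands are pinned. For a given summand, the latter event has probability $k_{r+L-1}$ by invariance. It contains the event, of probability $k_r$, that the summand already vanishes on $W_i[P_r]$. So, outside an event of probability $O(1/N)$, vanishing of the sum on $W_i$ implies that all $L$ summands vanish on $W_i[P_r]$, and hence on its subspace $V$. Consequently, uniformly in $i$,
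$$\sigma_{i,L}\le E[X^L\mid i\in S_\eta]+O(1/N)\le\kappa^L+o(1).$$

The event that $i$ and $i+L$ are consecutive elements of $S_\eta$ has probability $\eta^2(1-\eta)^{L-1}$. Given $i\in S_\eta$, it is independent of $W_i$. On this event, $W_{i+L}$ is obtained from $W_i$ by imposing $a_{i+1}+\dots+a_{i+L}=0$. Different pairs of consecutive elements correspond to different steps of the decreasing chain $(W_i)$. Therefore, for every fixed $L_0$,
$$E\big[\dim W(t,\alpha)-\dim W(t+\Delta,\alpha)\big]\ge\Delta N\sum_{L=1}^{L_0}\eta^2(1-\eta)^{L-1}(1-\kappa^L)-o(N).$$
Divide by $N$, pass to the limit, and let $L_0\to\infty$. By (8), this proves the lemma. ∎
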